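\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cond}[thm]{Condition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{Pr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title[Optimal control of a large dam: a short proof]
{Optimal control of a large dam\\ with nonincreasing water costs:\\
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dam with $L$ normal levels is fed by a compound Poisson process.
Emptiness and flooding are charged at positive rates proportional to
$L$, and the water costs are bounded, nonincreasing in the level and
have a limiting profile. The control is the output distribution in the
normal state, with load $\rho_1(L)$. Third moments are bounded and the
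limiting second moment is prescribed. A theorem of Abramov states that
an asymptotically optimal control exists and that the limit $C$ of
$L[\rho_1(L)-1]$ is unique, and it gives a sufficient condition for
$C>0$.

We give a short proof. One Laplace transform yields the limiting
objective function for all real $C$, and one differentiation shows that
its minimizer is unique. The proof needs no exponential moments and
determines the sign of the optimal $C$ in every case. It also corrects
the earlier expressions for the objective function at $C\leq0$.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{The model and the control problem}
Water enters an initially empty dam in batches, at the epochs of a
Poisson process of rate $\lambda$. The batch sizes are independent
copies of a positive integer random variable $\varsigma$ with finite
mean $m$ and generating function $R(z)$. Units of water leave one at a
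time, like customers of a single server. A service time has the
distribution $B_2$ if the preceding departure left more than $L$ units
in the dam, and the distribution $B_1$ otherwise. In particular, each
busy period opens with a $B_1$-service. Put
\[
\rho_k=\lambda m\int_0^\infty x\dd B_k(x),\qquad
\rho_{1,l}=\lambda^l\int_0^\infty x^l\dd B_1(x).
\]
We always have $0<\rho_1<\infty$ and $0<\rho_2<1$.

Let $L_t$ be the level at time $t$ and
$q_i=\lim_{t\to\infty}\PP\{L_t=i\}$. Let $p_1=q_0$, and let $p_2$ be the
limiting probability that a $B_2$-service is in progress. The objective
function is
\begin{equation}\label{J}
J(L)=j_1Lp_1+j_2Lp_2+\sum_{i=1}^Lc_iq_i .
\end{equation}
Here $j_1,j_2>0$ are the damage coefficients, and the water costs
$c_1\geq\dots\geq c_L\geq0$ may depend on $L$. The input and $B_2$ are
fixed. A \emph{control} is a choice of $B_1$ for each $L$, and its main
characteristic is
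\[
C(L)=L[\rho_1(L)-1].
\]
The problem is to minimize $J(L)$ in the limit $L\to\infty$.

\subsection{Discussion of the proof and review of earlier work}
Abramov posed this problem in \cite{A07}, for unit batches and without
water costs. He added the costs in \cite{A07b} and the batches in
\cite{A09,A18}. The main result of \cite{A18}, Theorem 3.7 there, makes
three assertions.

\smallskip
$\bullet$ An optimal control exists, and the optimal limit of $C(L)$ is
unique.

$\bullet$ If $j_1>j_2\rho_2/(1-\rho_2)$, this limit is positive, and the
optimal value is the minimum $\overline J$ of an explicit function.

$\bullet$ Otherwise, each of the three signs is possible.

\smallskip\noindent
We prove all three. The statement in \cite{A18} also refers to
expressions for the objective function at $C<0$ and $C=0$. These need
correction, as Remark \ref{corrections} explains.

We know of no proof other than that of \cite{A18} and its earlier
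versions. It decomposes busy periods and treats $\rho_1>1$, $\rho_1=1$
and $\rho_1<1$ separately. It uses asymptotic theorems of Tak\'acs,
Postnikov, Hardy--Littlewood and Willmot, together with expansions of
the roots of a functional equation. It then approaches uniqueness
through convexity, which does not hold in general
(Section \ref{nonconvex}).

The proof below has three steps, none of which depends on the sign of
$\rho_1-1$.

\smallskip
1. The probabilities $q_0,\dots,q_L$ are proportional to the
coefficients of the Pollaczek--Khintchine function. Truncation formulae
of this kind are classical. Miyazawa \cite{M90} proved one for the
$M^X/GI/1/k$ queue with arbitrary load, and Choi, Kim, Shin and Pearce
\cite{CKSP} gave an exact analysis of batch queues with
queue-length-dependent service. Our generating function, up to a factor
$1-z$, and a busy-period form of our balance equation appear in
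\cite{A18}.

\smallskip
2. Since the costs are monotone, only partial sums of the $q_i$ matter.
The continuity theorem for Laplace transforms gives their limits, so no
estimate of an individual $q_i$ is needed. Passing to the limit in a
transform is the traditional method of heavy traffic theory, going back
to Kingman \cite{K61}. Kobayashi, Miyazawa and Sakuma \cite{KMS} have
recently obtained stationary limits for general state-dependent speeds
by another method. Their arrivals are single and their load is nearly
critical at all levels, whereas here $\rho_2<1$ is fixed.

\smallskip
3. Uniqueness holds because a monotone cost profile crosses any given
value at most once. We multiply by an exponential and differentiate, as
in the classical proof of Descartes' rule of signs
\cite[Part V]{PS}. For the general principle see Karlin \cite{Kar}, and
for its use on ratios of Laplace transforms see Karp, Vishnyakova and
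Zhang \cite{KVZ}. Related monotonicity rules are due to Yang and Tian
\cite{YT}. The case needed here is proved directly.

\smallskip
No result of \cite{A07,A07b,A09,A18} is used. The proof relies on
textbook facts only, which are stated in Section \ref{chain} and
Lemma \ref{feller}.

\subsection{Plan of the paper}
Section \ref{method} derives the exact formulae, and Section \ref{main}
states the main result. Section \ref{asymp} gives the limits of the
stationary probabilities and of $J(L)$. Section \ref{solution} solves
the control problem, and Section \ref{examples} contains three examples.
The proofs of Theorem \ref{limit} and Lemma \ref{unimodal} are in
Section \ref{proofs}.

\section{Method of analysis}\label{method}

In this section $L\geq1$ and $B_1$ are fixed.

\subsection{The chain at departure epochs}\label{chain}
The number of units arriving during a $B_k$-service has mean $\rho_k$
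and generating function
\[
U_k(z)=\int_0^\infty\e^{-\lambda x(1-R(z))}\dd B_k(x).
\]
Write $U=U_1$. The levels left by successive departures form a Markov
chain. It is irreducible, since it can step down by one from any
positive state and can jump arbitrarily high. Its mean increments are
finite, and they equal $\rho_2-1<0$ outside a finite set. By Foster's
criterion \cite[Section I.5]{Asm}, such a chain is positive recurrent.
Let $(\pi_j)$ be its stationary distribution, and put
\[
\beta=\sum_{j>L}\pi_j .
\]

The dam regenerates whenever it empties. The cycle length has a finite
mean, by positive recurrence and finiteness of the mean service times.
It has a density, because the idle period is exponential and independent
of the rest of the cycle. Hence the limits $q_i$ and $p_2$ exist and
equal the corresponding long-run fractions of time
\cite[Chapter VI]{Asm}. Also, units depart at their long-run arrival
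rate $\lambda m$. Finally, Poisson arrivals see time averages \cite{W}:
the long-run fraction of batches that find level $i$ is $q_i$.

\subsection{Exact formulae for the stationary probabilities}
Let $\kappa$ have generating function $U$, and put
\[
T(z)=\frac{1-U(z)}{1-z}=\sum_{k\geq0}\PP\{\kappa>k\}z^k .
\]
Since $T(0)<1$, we can define numbers $w_i$ by
\begin{equation}\label{W}
W(z)=\sum_{i\geq0}w_iz^i=\frac{(1-z)U(z)}{U(z)-z}=\frac{U(z)}{1-T(z)} .
\end{equation}
The expansion $W=U\sum_{n\geq0}T^n$ shows that $w_i\geq0$. It also shows
that \eqref{W} holds, with a convergent series, at every $z\in[0,1)$ for
which $T(z)<1$. This is true for any value of $\rho_1$.

\begin{lem}\label{exact}
We have
\begin{gather}
p_2=\rho_2\beta,\qquad
(1-\rho_2)\beta=p_1+(\rho_1-1)(1-\beta),\label{balance}\\
q_i=p_1w_i\quad(0\leq i\leq L),\qquad
1-\beta\leq\sum_{i=0}^Lq_i\leq1.\label{proportional}
\end{gather}
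\end{lem}

\begin{proof}
Services start at rate $\lambda m$, a fraction $\beta$ of them use
$B_2$, and $B_k$ has mean $\rho_k/(\lambda m)$. Thus $p_2=\rho_2\beta$
and $1-p_1-p_2=\rho_1(1-\beta)$, which gives \eqref{balance}.

The level enters and leaves $\{0,\dots,j\}$ at the same rate, so
\begin{equation}\label{crossing}
m\pi_j=\sum_{i=0}^jq_i\PP\{\varsigma>j-i\}.
\end{equation}
Summing over $j\leq L$ and using $\sum_{k\geq0}\PP\{\varsigma>k\}=m$
gives the lower bound in \eqref{proportional}.

Let $\Pi$ and $Q$ be the generating functions of $(\pi_j)$ and $(q_i)$.
By \eqref{crossing}, $m\Pi=Q\,(1-R)/(1-z)$ and $m\pi_0=p_1$.
Stationarity of $(\pi_j)$ means that
\[
z\Pi(z)=U(z)\Bigl(\pi_0R(z)+\sum_{j=1}^L\pi_jz^j\Bigr)
+U_2(z)\sum_{j>L}\pi_jz^j .
\]
Modulo $z^{L+1}$, this reads $(U-z)\Pi\equiv\pi_0(1-R)U$. Therefore
\[
(U-z)(1-R)\,Q\equiv p_1(1-z)(1-R)\,U\pmod{z^{L+1}}.
\]
The power series $U-z$ and $1-R$ have nonzero constant terms. Dividing
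by them gives $Q\equiv p_1W\pmod{z^{L+1}}$.
\end{proof}

\section{Main result}\label{main}

\subsection{Conditions on the controls and the costs}
From now on $\E\varsigma^3<\infty$. As in \cite{A18}, the limiting
second moment $\widetilde\rho_{1,2}$ is a given constant, the same for
all the controls being compared. We take
$\widetilde\rho_{1,2}\geq m^{-2}$. Otherwise $\rho_1(L)\to1$ would be
impossible, since $m^2\rho_{1,2}\geq\rho_1^2$.

\begin{cond}\label{moments}
The sequence $\rho_{1,3}(L)$ is bounded, and
$\rho_{1,2}(L)\to\widetilde\rho_{1,2}$.
\end{cond}

A control satisfying Condition \ref{moments} is \emph{admissible}. An
admissible control is \emph{optimal} if its $\limsup J(L)$ does not
exceed the $\liminf J(L)$ of any admissible control.

Every real $C$ is the limit of $C(L)$ for some admissible control. For
example, use the service time $\e^{C/L}\xi$, where $\xi$ is gamma
distributed or constant, with $\lambda m\E\xi=1$ and
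$\lambda^2\E\xi^2=\widetilde\rho_{1,2}$. Nothing below changes if the
choice is restricted to a family of admissible controls that realizes
every $C$.

\begin{cond}\label{costs}
There is a constant $K$ with $c_1\leq K$ for all $L$. There is a
nonincreasing function $c$ on $(0,1)$ such that
$c_{\lceil Lx\rceil}\to c(x)$ at each of its continuity points.
\end{cond}

\subsection{The limiting objective function}
Put
\[
v=\frac{\widetilde\rho_{1,2}m^3+\E\varsigma^2-m}{2m}>0,\qquad
a=vj_1,\qquad b=vj_2\frac{\rho_2}{1-\rho_2}.
\]
For real $\theta$ let $Z(\theta)=\int_0^1\e^{\theta x}\dd x$, so that
$1+\theta Z(\theta)=\e^\theta$, and define
\begin{equation}\label{Phi}
\Phi(\theta)=\frac{1}{Z(\theta)}
\left(a+b\e^{\theta}+\int_0^1c(x)\e^{\theta x}\dd x\right).
\end{equation}

For $C>0$ and $\theta=C/v$, the function defined by (3.1) and (3.2) of
\cite{A18} is, in our notation,
\begin{equation}\label{upper}
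\overline J^{\mathrm{upper}}(C)=\frac{a+b\e^\theta}{Z(\theta)}
+\frac{\e^\theta}{Z(\theta)}\lim_{L\to\infty}\frac1L
\sum_{j=0}^{L-1}c_{L-j}\Bigl(1-\frac{\theta_L}{L}\Bigr)^j,
\end{equation}
where $\theta_L\to\theta$. Under Condition \ref{costs}, the last limit
is $\int_0^1c(x)\e^{-\theta(1-x)}\dd x$ by bounded convergence. Hence
$\overline J^{\mathrm{upper}}(C)=\Phi(C/v)$.

\begin{rem}
Condition \ref{costs} adds nothing to the hypotheses of \cite{A18},
where $c_1$ is fixed and the limits \eqref{upper} are taken to exist.
Indeed, by Helly's selection theorem every subsequence has a further
subsequence along which Condition \ref{costs} holds. The limits
\eqref{upper} determine the Laplace transform of the profile. So all
these profiles agree at their continuity points, and the whole sequence
converges. If the limits do not exist, our results apply along each such
subsequence.
\end{rem}

\subsection{Statement of the main result}

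\begin{thm}\label{mainthm}
Let $j_1,j_2>0$, $0<\rho_2<1$ and $\E\varsigma^3<\infty$, and let the
nonincreasing costs satisfy Condition \ref{costs}.

\smallskip
{\rm(i)} For an admissible control with $C(L)\to C\in\mathbb R$, we have
$J(L)\to\Phi(C/v)$. For any control with $|C(L)|\to\infty$, we have
$J(L)\to\infty$.

\smallskip
{\rm(ii)} The function $\Phi$ has exactly one minimizer $\theta^*$.
Optimal controls exist, and an admissible control is optimal if and only
if
\[
L[\rho_1(L)-1]\to C^*=v\theta^* .
\]
The optimal value is $\Phi(\theta^*)$.

\smallskip
{\rm(iii)} The number $C^*$ has the same sign (positive, zero or
negative) as
\begin{equation}\label{sign}
j_1-j_2\frac{\rho_2}{1-\rho_2}+\frac{\Delta}{v},\qquad\text{where}\quad
\Delta=\int_0^1(1-2x)c(x)\dd x\geq0 .
\end{equation}
In particular, if $j_1>j_2\rho_2/(1-\rho_2)$, then $C^*>0$ and the
optimal value is
$\overline J=\min_{C>0}\overline J^{\mathrm{upper}}(C)$. In the range
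$j_1\leq j_2\rho_2/(1-\rho_2)$, all three signs occur as $j_2$ varies,
for every nonconstant profile $c$.
\end{thm}

Condition 3.4 of \cite{A18}, which requires an exponential moment of
$B_1$, is not assumed.

\begin{rem}\label{corrections}
For $C\leq0$, part (i) differs from the expressions in \cite{A18}. At
$C=0$ the difference is a misprint: the denominators $2$ in (3.5) there
should be $2\E\varsigma$, as they are in Proposition 6.1 there.

For $C<0$, put $u=-C/v$. Formula (3.3) of \cite{A18} has the damage term
\[
au\e^{1/u}+bu(\e^{1/u}-1)\qquad\text{in place of}\qquad
\frac{a+b\e^{-u}}{Z(-u)} .
\]
The former is incorrect even for exponential service
(Section \ref{exponential}). Moreover, it always exceeds $a+b$, while
for $C<0$ the water cost term is at least $\int_0^1c(x)\dd x$, by
Chebyshev's inequality for monotone functions. The printed function
therefore always exceeds $\Phi(0)$, and it could never give a negative
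optimum. So the last assertion of the theorem in \cite{A18} itself
requires this correction.
\end{rem}

\begin{rem}
In \cite{A18}, $p_2$ is first introduced as $\lim\PP\{L_t>L\}$. It is
then specified (Section 1.1) and computed (Lemma 4.4) as the probability
of a $B_2$-service, and we have followed this meaning. The two
quantities differ. For unit batches \eqref{crossing} gives $q_j=\pi_j$,
so $\lim\PP\{L_t>L\}=p_2/\rho_2$. The first reading would thus replace
$j_2$ by $j_2/\rho_2$. By \eqref{sign}, the condition
$j_1>j_2\rho_2/(1-\rho_2)$ would then no longer imply $C^*>0$.
\end{rem}

\section{Asymptotics of the stationary probabilities and the objective
function}\label{asymp}

\subsection{Preliminaries}
We use the extended continuity theorem in the following form.

\begin{lem}[{Feller \cite[Section XIII.1, Theorem 2a]{F}}]\label{feller}
Let $M_L$ and $M$ be nonnegative measures on $[0,\infty)$, possibly of
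infinite mass, whose Laplace transforms are finite for $s>s_0$. Suppose
that the transform of $M_L$ converges to that of $M$ for each $s>s_0$.
Then $M_L[0,x]\to M[0,x]$ for every $x$ with $M\{x\}=0$.
\end{lem}

\subsection{The stationary probabilities}

\begin{thm}\label{limit}
For an admissible control with $C(L)\to C\in\mathbb R$, put
$\theta=C/v$. Then
\begin{gather}
Lp_1\to\frac{v}{Z(\theta)},\qquad
Lp_2\to\frac{\rho_2}{1-\rho_2}\cdot\frac{v\e^\theta}{Z(\theta)},
\label{plimit}\\
\sum_{i\leq Lx}q_i\to F(x):=\frac1{Z(\theta)}\int_0^x\e^{\theta y}\dd y
\qquad(0\leq x\leq1).\label{qlimit}
\end{gather}
\end{thm}

See Section \ref{proofs} for the proof.

\subsection{The objective function}

\begin{prop}\label{objective}
Under the assumptions of Theorem \ref{limit} and Condition \ref{costs},
$J(L)\to\Phi(\theta)$.
\end{prop}

\begin{proof}
By \eqref{plimit}, the first two terms of \eqref{J} tend to
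$(a+b\e^\theta)/Z(\theta)$. For the third, take $0=x_0<\dots<x_n=1$ with
$c$ continuous at the interior points, and set $c(0)=K$, $c(1)=0$ and
$f_k=F(x_k)-F(x_{k-1})$. By monotonicity of the costs and
\eqref{qlimit}, every limit point of $\sum_{i=1}^Lc_iq_i$ lies between
$\sum_kc(x_k)f_k$ and $\sum_kc(x_{k-1})f_k$. So does $\int_0^1c\dd F$.
The two bounds differ by at most $K\max_kf_k$, which can be made
arbitrarily small.
\end{proof}

\section{Solution of the control problem}\label{solution}

\subsection{A property of the limiting objective function}

\begin{lem}\label{unimodal}
Let $a,b>0$, and let $c$ be bounded and nonincreasing. If
$\theta\neq\theta_0$ and $\Phi'(\theta_0)(\theta-\theta_0)\geq0$, then
$\Phi(\theta)>\Phi(\theta_0)$.
\end{lem}

See Section \ref{proofs} for the proof.

\subsection{Proof of the main result}
(i) The first claim is Proposition \ref{objective}. For the second,
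suppose that $J(L)$ is bounded along a subsequence. All terms of
\eqref{J} are nonnegative, so $p_1$ and $\beta=p_2/\rho_2$ are $O(1/L)$
along it. Then \eqref{balance} gives $\rho_1-1=O(1/L)$, so $C(L)$ is
bounded along that subsequence.

\smallskip
(ii) Since $|\theta|Z(\theta)\leq1+\e^\theta$ and $c\geq0$, we have
$\Phi(\theta)\geq\min(a,b)|\theta|$. Hence the smooth function $\Phi$
has a minimizer $\theta^*$. As $\Phi'(\theta^*)=0$,
Lemma \ref{unimodal} shows that there is no other.

Consider an admissible control. Every subsequence has a further
subsequence along which $C(L)$ converges in $[-\infty,\infty]$, and the
proof of (i) applies along subsequences. It follows that
$\liminf J(L)\geq\Phi(\theta^*)$, and that $J(L)\to\Phi(\theta^*)$ if
and only if $C(L)\to v\theta^*$. Admissible controls with this limit
exist, so they are exactly the optimal ones.

\smallskip
(iii) If $\theta^*=0$, then $\Phi'(0)=0$. If $\theta^*\neq0$, then
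$\Phi(\theta^*)<\Phi(0)$, and Lemma \ref{unimodal} with $\theta_0=0$
forces $\Phi'(0)\theta^*<0$. Thus $\theta^*$ has the sign of
$-\Phi'(0)$. From $Z(0)=1$ and $Z'(0)=1/2$ we get
\[
-2\Phi'(0)=a-b+\Delta,
\]
which is $v$ times the first expression in \eqref{sign}. Next,
\[
\Delta=\int_0^{1/2}(1-2x)\,[c(x)-c(1-x)]\dd x\geq0,
\]
with equality only for constant $c$. Hence $j_1>j_2\rho_2/(1-\rho_2)$
implies $C^*>0$, and then $\Phi(\theta^*)=\overline J$ by \eqref{upper}.
Finally, let $\Delta>0$, and let $j_2$ increase from
$j_1(1-\rho_2)/\rho_2$ to infinity. Then $a-b+\Delta$ decreases
continuously from $\Delta$ to $-\infty$, so it takes all three signs.
\qed

\section{Examples}\label{examples}

\subsection{Linear costs}
For $c(x)=\overline c-(\overline c-\underline c)x$ we have
$\Delta=(\overline c-\underline c)/6$. Hence an admissible control with
$\rho_1=1$ is optimal exactly when
\[
j_2\frac{\rho_2}{1-\rho_2}=j_1+\frac{\overline c-\underline c}{6v}.
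\]
The numerical study in \cite[Section 9]{A18} has $j_1=1$,
$\rho_2=v=1/2$, $\overline c=2$ and $\underline c=1$, and finds the
threshold $j_2\approx1.34$. Its exact value is $4/3$.

\subsection{Exponential service}\label{exponential}
For unit batches and exponential $B_1$ we have $v=1$ and
$W(z)=1/(1-\rho_1z)$. So $q_i=p_1\rho_1^i$ for $i\leq L$, and
$Lp_1\to C/(\e^C-1)$ for either sign of $C$. For $C<0$, Theorem 4.15 of
\cite{A18}, on which formula (3.3) there rests, gives instead
$|C|\e^{1/|C|}$. This is unbounded as $C\uparrow0$.

\subsection{A nonconvex objective function}\label{nonconvex}
Let $c=2$ on $(0,3/4)$ and $c=1$ on $[3/4,1)$. Then
\[
\Phi''(0)=\frac{a+b}6+\int_0^1\Bigl(x^2-x+\frac16\Bigr)c(x)\dd x
=\frac{a+b}6-\frac1{64}.
\]
The water cost term is therefore strictly concave near $0$, contrary to
Lemma 7.4 of \cite{A18}. So is $\Phi$ itself when $a+b<3/32$. Thus
convexity cannot take the place of Lemma \ref{unimodal}.

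\section{Proofs}\label{proofs}

\subsection*{\textsc{Proof of Theorem} \ref{limit}}
We have $U'(1)=\rho_1\to1$ and, by Condition \ref{moments},
\begin{align*}
U''(1)&=m^2\rho_{1,2}+\rho_1R''(1)/m\to2v,\\
U'''(1)&=m^3\rho_{1,3}+3m\rho_{1,2}R''(1)+\rho_1R'''(1)/m=O(1).
\end{align*}
Since $0\leq U'''(z)\leq U'''(1)$ on $[0,1]$, Taylor's formula gives,
uniformly in $L$,
\[
1-T(z)=1-\rho_1+\tfrac12U''(1)(1-z)+O\bigl((1-z)^2\bigr).
\]
Hence, for every $s>0$,
\[
L\bigl[1-T(\e^{-s/L})\bigr]\to v(s-\theta),\qquad U(\e^{-s/L})\to1 .
\]
Fix $s_0>\max(\theta,0)$. For large $L$ we have $T(\e^{-s_0/L})<1$. As
$T$ is nondecreasing, \eqref{W} then holds at $z=\e^{-s/L}$ for all
$s\geq s_0$, and
\[
\frac1L\sum_{i\geq0}w_i\e^{-si/L}\to\frac1{v(s-\theta)}
=\frac1v\int_0^\infty\e^{-sy}\e^{\theta y}\dd y .
\]
Apply Lemma \ref{feller} to the measures with mass $w_i/L$ at $i/L$.
This gives
\begin{equation}\label{wlimit}
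\frac1L\sum_{i\leq Lx}w_i\to\frac1v\int_0^x\e^{\theta y}\dd y
\qquad(x\geq0).
\end{equation}

It remains to normalize. By \eqref{proportional} and \eqref{wlimit},
$p_1\leq1/\sum_{i\leq L}w_i\to0$, and so $\beta\to0$ by \eqref{balance}.
Now \eqref{proportional} gives $p_1\sum_{i\leq L}w_i\to1$, that is,
$Lp_1\to v/Z(\theta)$. Multiplying \eqref{wlimit} by $Lp_1$ yields
\eqref{qlimit}. Finally, by \eqref{balance},
\[
(1-\rho_2)L\beta\to\frac v{Z(\theta)}+v\theta
=\frac{v\e^\theta}{Z(\theta)},
\]
and $p_2=\rho_2\beta$. \qed

\subsection*{\textsc{Proof of Lemma} \ref{unimodal}}
Put $t=\Phi(\theta_0)$. Since $c$ is nonincreasing, there is
$y\in[0,1]$ such that
\[
g(x):=(y-x)(c(x)-t)\geq0\qquad(0<x<1).
\]
Consider the function
\begin{align*}
H(\theta)&=\e^{-y\theta}Z(\theta)\,[\Phi(\theta)-t]\\
&=a\e^{-y\theta}+b\e^{(1-y)\theta}
+\int_0^1(c(x)-t)\e^{(x-y)\theta}\dd x .
\end{align*}
Since $H(\theta_0)=0$ and $a,b>0$, the function $c-t$ does not vanish
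almost everywhere, and neither does $g$. Therefore
\[
\e^{-(1-y)\theta}H'(\theta)
=b(1-y)-ay\e^{-\theta}-\int_0^1g(x)\e^{-(1-x)\theta}\dd x
\]
is strictly increasing in $\theta$. At $\theta_0$ it has the sign of
$\Phi'(\theta_0)$.

If $\Phi'(\theta_0)\geq0$, it follows that $H'>0$, and hence $H>0$, on
$(\theta_0,\infty)$. If $\Phi'(\theta_0)\leq0$, it follows that $H'<0$,
and hence $H>0$, on $(-\infty,\theta_0)$. The inequality $H(\theta)>0$
means that $\Phi(\theta)>\Phi(\theta_0)$. \qed

\end{document}
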